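# A Sharp Threshold for Annotating Web Domains from Browse Trails

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Panigrahi and Gollapudi estimate the importance and similarity of product attribute values by labeling web domains with keywords from browse trails. Their model does not determine the labels, so they output lists of average size $O(1/\theta)$, where $\theta$ is an importance threshold. We determine how far these lists can be shortened.

Let $\alpha<1<\delta$ be the uniformity parameters of the model. Suppose every keyword sends at least $\lambda$ times as much traffic to its own domains as to those of any other keyword. We show that the problem changes abruptly at $\lambda=\delta/\alpha$. Above this value, a parameter-free polynomial-time algorithm recovers every label, and hence every importance and similarity value. At and below it, lists of average size $\Omega(1/\theta)$ are necessary. When keyword frequencies are exactly proportional to their numbers of domains, we find the exact optimum at the threshold. Unless NP = RP, the lower bound also holds for deterministic polynomial-time algorithms on inputs whose labels are uniquely determined. For the original model ($\lambda=1$), we show that the optimal list size is $(1-O(\theta))/(\alpha\beta\theta)$ as $\theta\to0$, where $\beta$ is the tight lower proportionality parameter.

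**Keywords:** Structured Search, Exact Recovery, Lower Bounds, Market Equilibrium

## 1. INTRODUCTION

A commerce search engine that cannot match a query exactly must decide which attribute values to keep and which to replace. Panigrahi and Gollapudi [12] base this decision on the domains that users visit after a query. If we knew which keyword each domain is about, we could read off two quantities.

- The *importance* of a keyword is the share of its traffic that goes to its own domains.
- The *similarity* of one keyword to another is the share of its traffic that goes to the other's domains.

The labels are unknown, however, and [12] shows that they cannot always be inferred. That paper therefore gives each domain a list, which must contain the true label whenever its importance exceeds $\theta$. The lists have average size at most $\gamma/(\alpha\beta\theta)$, where $\alpha,\beta,\gamma,\delta$ measure the slack in the model. A lower bound of $1/\theta$ is stated without proof. The authors also observe that many lists have a single entry in practice. This raises the question of how strong user preferences must be before lists become unnecessary.

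Consider an example. Suppose that the traffic from a keyword to the domains of any one brand stays within 10% of its mean, and let $\theta=0.05$. If every keyword favors its own brand over each rival by 23%, our results show that all labels can be recovered efficiently. If the figure is 22%, there are inputs on which every correct algorithm needs more than 12 keywords per domain on average.

**Our Contributions.** We say that positive bias holds with *margin* $\lambda$ if each keyword's importance is at least $\lambda$ times its similarity to any other keyword. The model of [12] is the case $\lambda=1$. For $\alpha<1<\delta$ and $\theta\le 1/2$, put

$$\tau=\frac{\delta}{\alpha},\qquad \psi=\frac{\min(1-\alpha,\ \delta-1)}{\delta-\alpha},\qquad k=\left\lceil\frac{\tau(1-\theta)}{\theta}\right\rceil. \tag{1}$$

We prove the following.

- *For $\lambda>\tau$, the labels can be recovered exactly in polynomial time* (Theorem 1). The algorithm maximizes the product of the importance values. It uses no parameters and does not need the proportionality assumption.
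- *For $\lambda\le\tau$, average list size $1+\psi(k-1)=\Omega(1/\theta)$ is necessary* (Theorem 3). At $\lambda=\tau$ and $\beta=1$, a polynomial-time algorithm attains exactly this value (Theorem 2).
- *For $\lambda\le\tau$, the same bound holds on inputs with a unique labeling*, for deterministic polynomial-time algorithms and rational $\alpha,\delta$, unless NP = RP (Theorem 4). It is then also hard to narrow the best substitute for a keyword down to $k-1$ candidates.
- *For $\lambda=1$ and small $\theta$, the optimal list size lies between $(1-3\theta)/(\alpha\beta\theta)$ and $1/(\alpha\beta\theta)$*, provided $\beta=1$ or $\gamma>1$ (Theorem 5). This closes the gap between the two bounds in [12], including the leading constant.

The threshold has an economic explanation. Regard keywords as buyers, domains as goods and visit counts as utilities. Positive bias then says that the true labeling is an envy-free allocation. Once the margin reaches $\tau$, uniformity forces this allocation to be a market equilibrium. At $\tau$ the equilibrium can have ties, and we show that the ties can encode arbitrary Boolean constraints.

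## 2. MODEL AND PROBLEM DEFINITION

We use the single-keyword model of [12]. There is a set $Q$ of $n$ keywords and a set $P$ of $m$ domains. The input is a matrix $f$, where $f_{qp}\ge0$ is the total weight of visits to domain $p$ from queries containing $q$. Write $n_q=\sum_p f_{qp}>0$ and $F=\sum_q n_q$.

An *annotation* is a map $I:P\to Q$. The *class* of $q$ is $P_q=I^{-1}(q)$, and its size is $m_q$.

**Similarity and Importance.** The similarity of $q$ to $q'$ is

$$s_{qq'}=\frac{1}{n_q}\sum_{p\in P_{q'}}f_{qp},$$

and the importance of $q$ is $s_{qq}$.

### 2.1 Assumptions

Throughout, $0<\alpha<1<\delta$, $0<\beta\le1\le\gamma$, $0<\theta\le1/2$ and $\lambda\ge1$. In (1), this gives $0<\psi\le1/2$ and $k\ge2$.

**Positive Bias with margin $\lambda$.** For all $q\ne q'$, we have $s_{qq}\ge\lambda s_{qq'}$. In particular $s_{qq}\ge1/n$, so no class is empty.

**Uniformity.** For all $q,q'$ and $p\in P_{q'}$,

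$$\alpha\,\frac{s_{qq'}n_q}{m_{q'}}\le f_{qp}\le\delta\,\frac{s_{qq'}n_q}{m_{q'}}.$$

That is, each entry lies between $\alpha$ and $\delta$ times the mean of its row over its class.

**Proportionality.** For all $q$, we have $\beta m_q/m\le n_q/F\le\gamma m_q/m$. We call an annotation *exactly proportional* if this holds with $\beta=\gamma=1$.

An annotation is *$\lambda$-valid* if it has all three properties. The input is promised to have a $\lambda$-valid annotation, and any such annotation may be the true one.

### 2.2 The List Annotation Problem

An algorithm outputs a list $L_p\subseteq Q$ for each domain $p$. Suppose $I(p)=q$ and $s_{qq}>\theta$. *Completeness* requires $q\in L_p$. *Soundness* with parameter $T$ requires $s_{q'q}>T$ for every $q'\in L_p$.

Let $\ell(\lambda)$ be the best worst-case average list size of a complete algorithm that knows all the parameters and has unlimited time. Such an algorithm must put $q$ in $L_p$ whenever some $\lambda$-valid annotation has $I(p)=q$ and $s_{qq}>\theta$. The function $\ell$ is nonincreasing. Our lower bounds do not require soundness.

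## 3. ALGORITHM

We first give the exact algorithm, and then treat the threshold itself. Both use the convex program of Eisenberg and Gale [8]:

$$\text{maximize }\sum_q\ln U_q(y),\quad\text{where } U_q(y)=\sum_p f_{qp}y_{qp},\quad y\ge0,\quad \sum_q y_{qp}=1\ \ \forall p. \tag{2}$$

For a nonnegative rational matrix with no zero row or column, an exact optimum of (2) can be computed in polynomial time [7, 11]. Valid inputs have no zero column, since uniformity gives $f_{I(p)p}>0$.

We identify an annotation with its 0/1 solution of (2). For an annotation $I$, define

$$u_q=\sum_{p\in P_q}f_{qp},\qquad b_{qp}=\frac{f_{qp}}{u_q}.$$

The first lemma is the usual optimality certificate for (2). We include its proof.

**LEMMA 1.** *Suppose every $u_q$ is positive and $b_{I(p)p}\ge b_{qp}$ for all $q,p$. Then $I$ is optimal for (2). Every optimal $y$ has $U_q(y)=u_q$ for all $q$, and has $y_{qp}>0$ only where $b_{qp}=b_{I(p)p}$.*

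PROOF. We have $\sum_p b_{I(p)p}=n$. For any feasible $y$ with finite objective, the inequality $\ln t\le t-1$ gives

$$\sum_q\ln\frac{U_q(y)}{u_q}\le\sum_q\frac{U_q(y)}{u_q}-n=\sum_p\sum_q y_{qp}\big(b_{qp}-b_{I(p)p}\big)\le0.$$

So $I$ is optimal, and any optimal $y$ makes both inequalities tight. Tightness of the first gives $U_q(y)=u_q$. Tightness of the second gives the support condition. □

The next lemma shows that the model supplies this certificate. The unknown class size enters both of its bounds in the same way.

**LEMMA 2.** *Let $I$ be uniform with margin $\lambda$. If $I(p)=c$ and $q\ne c$, then*

$$b_{cp}\ge\frac{\alpha}{m_c}\qquad\text{and}\qquad b_{qp}\le\frac{\delta}{\lambda m_c}.$$

PROOF. Since $u_c=s_{cc}n_c$, uniformity gives $f_{cp}\ge\alpha u_c/m_c$. Uniformity and the margin give

$$f_{qp}\le\frac{\delta s_{qc}n_q}{m_c}\le\frac{\delta u_q}{\lambda m_c}.\qquad\square$$

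**THEOREM 1.** *If $I$ is uniform with margin $\lambda>\delta/\alpha$, then $I$ is the unique optimum of (2). Hence $I$ and all the values $s_{qq'}$ can be computed in polynomial time, and $\ell(\lambda)=1$.*

PROOF. Lemma 2 gives $b_{I(p)p}>b_{qp}$ for all $q\ne I(p)$. Apply Lemma 1. □

The algorithm of [12] has no such guarantee at any margin independent of $\theta$. For $\theta<1/4$, take two keywords and two domains, with rows $(1-2\theta,\,2\theta)$ and $(2\theta,\,1-2\theta)$. The margin is $(1-2\theta)/(2\theta)$, yet that algorithm puts both keywords in both lists.

**Construction of lists at the threshold.** Now let $\lambda=\tau$. By Lemmas 1 and 2, all $\tau$-valid annotations have the same values $u_q$, and solving (2) reveals them. We can therefore compute $b_{qp}$, the price $\pi_p=\max_q b_{qp}$, and the set $T_p$ of keywords attaining this maximum.

If $|T_p|=1$, we output $L_p=T_p$. Otherwise we output

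$$L_p=\Big\{q\in T_p:\ \frac{u_q}{n_q}>\theta\ \text{ and }\ \frac{\beta\alpha}{\pi_p}\le\frac{n_qm}{F}\Big\}.$$

**THEOREM 2.** *For $\lambda=\tau$, these lists are complete, are sound with parameter $\theta/\tau$, and have average size at most $1+\psi(k-1)/\beta$.*

PROOF. Let $I$ be $\tau$-valid and let $c=I(p)$. By Lemma 2, $c\in T_p$. If $T_p$ contains some $q\ne c$, then both bounds of Lemma 2 are tight, and $\alpha/\pi_p=m_c$. Completeness now follows from proportionality.

Call $(q,p)$ *extra* if $q\in L_p$ and $q\ne I(p)$. For an extra pair with $I(p)=c$, tightness in the proof of Lemma 2 gives three facts:

- $f_{cp}$ equals $\alpha$ times the mean of row $c$ over $P_c$;
- $f_{qp}$ equals $\delta$ times the mean of row $q$ over $P_c$;
- $s_{qc}=s_{qq}/\tau$.

The third fact and $s_{qq}>\theta$ prove soundness.

Fix $q$ and $c$, and suppose that a fraction $x>0$ of $P_c$ forms extra pairs with $q$. Averaging rows $c$ and $q$ over $P_c$ gives

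$$x\alpha+(1-x)\delta\ge1\qquad\text{and}\qquad x\delta+(1-x)\alpha\le1.$$

Hence $x\le\psi$. The definition of $L_p$ also gives $m_c\le n_qm/(\beta F)$.

Suppose $q$ forms extra pairs in $j\ge1$ classes. Then $s_{qq}(1+j/\tau)\le1$ and $s_{qq}>\theta$. So $j<\tau(1-\theta)/\theta$, which means $j\le k-1$. The total number of extra pairs is therefore at most

$$\sum_q (k-1)\,\psi\,\frac{n_qm}{\beta F}=\frac{\psi(k-1)}{\beta}\,m.\qquad\square$$

## 4. LOWER BOUNDS

We first build inputs of margin exactly $\tau$ whose valid annotations are the solutions of a given system of equations. This one construction gives both the unconditional and the computational bound. We then turn to the case $\lambda=1$.

### 4.1 Encoding Equations in Browse Trails

Let $\Sigma$ be a system of linear equations with integer coefficients in Boolean variables $x_1,\dots,x_r$. Suppose that $k$ of the variables are designated as outputs $o_j$, for $j\in\mathbb Z_k$, and that $\Sigma$ contains the equation $\sum_j o_j=1$. The *value* of a solution is the index $h$ with $o_h=1$.

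**LEMMA 3.** *For every such $\Sigma$ and every $\varepsilon>0$, there is an input with $k$ main keywords indexed by $\mathbb Z_k$, a probe keyword, and disjoint sets of domains $B_j$ ($j\in\mathbb Z_k$), such that the following hold.*

1. *The annotations that satisfy uniformity and positive bias with margin 1 correspond bijectively to the solutions of $\Sigma$. Each has margin $\tau$, is exactly proportional, and gives every keyword importance above $\theta$.*
2. *The annotation for a solution of value $h$ labels all of $B_j$ with $j+h$. Under it, $h$ is the unique keyword most similar to the probe, other than the probe itself.*
3. *$\sum_j|B_j|\ge(\psi-\varepsilon)m$.*

*For fixed $\theta,\varepsilon$ and fixed rational $\alpha,\delta$, the input can be built in polynomial time.*

PROOF. We begin with a combinatorial placement problem, and then enforce it through the matrix $f$.

**Free domains.** Create a domain $d_{i,j}$ for each $1\le i\le r$ and $j\in\mathbb Z_k$. Also create $k$ sets $B_j$ of $N$ domains each, where $N$ is chosen below. We call all these domains *free*.

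A *placement* puts each free domain in one of $k$ bins indexed by $\mathbb Z_k$. Let $\chi(p,c)$ be the indicator that $p$ is in bin $c$. Write $x_i^c=\chi(d_{i,c-1},c)$, and let $o_j^c$ be the corresponding copy of $o_j$. Impose the following constraints, for all $i,j,c$.

- (C1) $\chi(d_{i,c},c)+\chi(d_{i,c-1},c)=1$, and $\chi(d_{i,j},c)=0$ whenever $j\notin\{c-1,c\}$.
- (C2) $\sum_{p\in B_j}\chi(p,c)=N\,o^c_{c-j}$.
- (C3) The values $x_1^0,\dots,x_r^0$ satisfy $\Sigma$.

By (C1), $d_{i,j}$ lies in bin $j$ or bin $j+1$. If $x_i^c=1$, then $d_{i,c}$ is not in bin $c$, so $x_i^{c+1}=1$. Thus $x_i^c$ has a common value $x_i$ for all $c$, and $d_{i,j}$ lies in bin $j+x_i$. By (C3), $x$ is a solution of $\Sigma$, say of value $h$. By (C2), $B_j$ lies in bin $j+h$.

Conversely, each solution gives such a placement, and it satisfies all the constraints. So feasible placements correspond bijectively to solutions. Each puts exactly $R=r+N$ domains in every bin.

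Every constraint involves a single bin $c$ and has the form

$$\sum_{p\text{ free}}a_p\,\chi(p,c)=a. \tag{3}$$

The number $E$ of constraints does not depend on $N$. Let $K\ge1$ bound all the numbers $|a_p|$ and $|a|$.

**Main rows.** Put $M=\lceil R/\psi\rceil$ and $\rho=R/M\le\psi$. For each $c\in\mathbb Z_k$, add a set $A_c$ of $M-R$ domains, called *anchors*. The row of the main keyword $c$ has the following entries:

| Domains | Entry |
|---|---|
| free domains | $\alpha\delta$ |
| $A_c$ | $w_+=\delta\,(1-\rho\alpha)/(1-\rho)$ |
| $A_{c'}$ for $c'\ne c$ | $w_-=\alpha\,(1-\rho\delta)/(1-\rho)$ |

The inequality $\rho\le(\delta-1)/(\delta-\alpha)$ gives $\delta\le w_+\le\delta^2$. The inequality $\rho\le(1-\alpha)/(\delta-\alpha)$ gives $\alpha^2\le w_-\le\alpha$. Since $\rho>0$, we also have

$$w_+/w_->\tau. \tag{4}$$

Over $A_c$ together with any $R$ free domains, row $c$ has mean $\delta$. Over $A_{c'}$ together with any $R$ free domains, it has mean $\alpha$. In both cases all entries lie between $\alpha$ and $\delta$ times the mean. The row sum is $MW$, where $W=\delta+(k-1)\alpha$.

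**Auxiliary rows.** Choose a rational $\xi\in(0,1)$ with $(1+\xi)/(1-\xi)\le\min(\delta,1/\alpha)$. Then $[1-\xi,1+\xi]\subseteq[\alpha,\delta]$. Moreover, any collection of numbers from $[1-\xi,1+\xi]$ lies between $\alpha$ and $\delta$ times its own mean. Put $\kappa=\xi/K$. Take $N$ large enough that

$$M-R-2\ge1+|2-\alpha-\delta|/\xi,$$

which is possible because $M-R\ge R\ge N$.

We add one auxiliary keyword for each constraint, and one more as the probe. Each has a *pattern* $t$ on the $kM$ domains created so far. The probe has $t_p=1+\xi$ on $B_0$ and $t_p=1$ elsewhere. The pattern for constraint (3) is as follows:

- $t_p=1+\kappa a_p$ on the free domains;
- $t_p=1$ on the anchors outside $A_c$;
- $t_p=\alpha$ on one anchor of $A_c$, and $t_p=\delta$ on another;
- $t_p=1+(2-\alpha-\delta-\kappa a)/(M-R-2)$ on the remaining anchors of $A_c$.

Apart from the two exceptional anchors, all pattern values lie in $[1-\xi,1+\xi]$.

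Given a placement, let $X_c$ be the union of $A_c$ and bin $c$. The pattern for (3) satisfies

$$\sum_{p\in X_c}(t_p-1)=\kappa\Big(\sum_{p\text{ free}}a_p\chi(p,c)-a\Big).$$

Since $X_c$ contains both the values $\alpha$ and $\delta$, this pattern is uniform on $X_c$ if and only if its mean there is exactly 1. By the display, this happens if and only if (3) holds. The pattern is always uniform on the other sets $X_{c'}$, and the probe's pattern is always uniform on all of them.

Put $\eta=W/((\tau+1)\delta kM)$. The row of an auxiliary keyword has entries $\eta t_p$ on the $kM$ domains above. These entries sum to at most $W/(\tau+1)$. The keyword also gets a new *private* domain, which no other keyword visits. Its entry there is chosen to make the row sum $W$.

Thus $m=kM+E+1$. As $N$ grows, $kN/m$ tends to $\psi$, so property 3 holds for some $N=O(r+E)$. The construction takes polynomial time.

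**From solutions to annotations.** Given a feasible placement, label $X_c$ with $c$ and each private domain with its own keyword. We have checked uniformity on the sets $X_c$, and it is trivial on singletons. Every keyword has $n_q=Wm_q$, so the annotation is exactly proportional.

A main keyword has margin $\delta/\alpha=\tau$. Its importance is $\delta/W=\tau/(\tau+k-1)$, which exceeds $\theta$ because $k-1<\tau(1-\theta)/\theta$. An auxiliary keyword has importance at least $\tau/(\tau+1)>\theta$, and hence margin at least $\tau$.

The probe has similarity $\eta(M+\xi N)/W$ to $h$. It has similarity $\eta M/W$ to each other main keyword, and zero to the other auxiliary keywords. This proves property 2.

**From annotations to solutions.** Let $J$ be uniform with margin 1. In any row, two domains of the same class have entries that are either both zero, or both positive with ratio at most $\tau$.

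It follows that each of the $n-k$ private domains forms a class by itself. The remaining domains therefore form $k$ classes. By (4), no class meets two different sets $A_c$. Hence each of these $k$ classes contains exactly one of the sets $A_c$ in its entirety, and the classes are the sets $X_c$ of some placement.

Uniformity of the auxiliary rows now forces every constraint, so the placement is feasible. For this partition, each row has strictly more weight on its intended class than on any other. Positive bias therefore forces the intended labels. □

### 4.2 Lower Bounds at and below the Threshold

**THEOREM 3.** *For every $1\le\lambda\le\tau$,*

$$\ell(\lambda)\ge1+\psi(k-1).$$

*Equality holds when $\lambda=\tau$ and $\beta=1$. Moreover, there is an input on which each of $k$ different keywords is the one most similar to a given keyword under some $\tau$-valid annotation.*

PROOF. Apply Lemma 3 to the single equation $\sum_j o_j=1$. It has a solution of every value, and the corresponding annotations are all $\lambda$-valid. So every list in $\bigcup_jB_j$ must contain all $k$ main keywords, and every other list must be nonempty. The average size is at least $1+(\psi-\varepsilon)(k-1)$, and $\varepsilon$ is arbitrary.

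Equality follows from Theorem 2. The last claim is property 2 of Lemma 3. □

Randomization helps little. If each required label must be listed with probability at least $1-\zeta$, the same input gives $1-\zeta$ times the bound in expectation.

The input in this proof is ambiguous, so one might hope for short lists whenever the data determine the labels. The next theorem shows that an efficient algorithm cannot deliver them.

**THEOREM 4.** *Fix $\theta$, $\varepsilon>0$, and rational $\alpha,\delta$. Consider inputs that have exactly one uniform annotation with positive bias, where that annotation has margin $\tau$ and is exactly proportional. Unless NP = RP, no deterministic polynomial-time algorithm does either of the following on all such inputs:*

- *output complete lists of average size at most $1+\psi(k-1)-\varepsilon$;*
- *given a keyword, output at most $k-1$ keywords that include a most similar other keyword.*

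PROOF. Suppose such an algorithm exists. We first use it to exclude one wrong value, and then use exclusions to solve uniquely satisfiable formulas.

**Excluding a value.** Let $\Sigma$ have a unique solution, of value $h$. Build the input of Lemma 3 with $\varepsilon/k$ in place of $\varepsilon$.

Suppose the algorithm is of the first kind. If all lists in $\bigcup_jB_j$ contained all the main keywords, the average size would be at least

$$1+(\psi-\varepsilon/k)(k-1)>1+\psi(k-1)-\varepsilon.$$

So the list of some domain in some $B_j$ omits a main keyword $c$. Completeness then gives $h\ne c-j$.

If the algorithm is of the second kind, run it on the probe. It omits a main keyword, which cannot be $h$. In either case we find an element of $\mathbb Z_k$ different from $h$.

**Pruning prefixes.** Let $\Phi$ be a Boolean formula with a unique satisfying assignment $w$. Given distinct strings $z_0,\dots,z_{k-1}$ of equal length, we can find one that is not a prefix of $w$, as follows.

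Build a NAND circuit that evaluates $\Phi$. For $j\ne0$, let it set $o_j=1$ exactly when its input begins with $z_j$. Let it set $o_0=1$ exactly when no other output is 1.

Encode each gate $g=\mathrm{NAND}(g',g'')$ by the equation $g'+g''+2g-e=2$, where $e$ is a fresh Boolean variable. For each choice of $(g',g'')$, this equation has exactly one solution $(g,e)$, and its $g$ is correct. Add equations requiring that $\Phi$ is true and that $\sum_jo_j=1$.

The resulting system has a unique solution. Its value is $j$ whenever $z_j$ is a prefix of $w$. So an excluded value identifies a string that is not a prefix of $w$.

Now maintain at most $k-1$ strings of equal length, one of which is a prefix of $w$. Start with the empty string. In each round, extend every string by 0 and by 1, and prune until at most $k-1$ strings remain. At full length, test the survivors. This finds $w$ in polynomial time.

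Valiant and Vazirani [13] proved that a polynomial-time algorithm for finding the satisfying assignment of uniquely satisfiable formulas implies NP = RP. □

### 4.3 The Original Model

When $\lambda=1$, we can determine the leading constant for all values of the parameters. If $\gamma=1$, summing the proportionality condition over $q$ shows that it holds exactly, so we may take $\beta=1$. The hypothesis below thus loses no generality.

**THEOREM 5.** *Suppose $\beta=1$ or $\gamma>1$. For all sufficiently small $\theta$,*

$$\frac{1-3\theta}{\alpha\beta\theta}\le\ell(1)\le\frac1{\alpha\beta\theta}.$$

PROOF. For the upper bound, we use the lists $\{q: f_{qp}m/F>\alpha\beta\theta\}$ of [12]. They are complete, because $f_{I(p)p}\,m/F\ge\alpha\beta s_{I(p)I(p)}$. The numbers $f_{qp}m/F$ sum to $m$, so fewer than $m/(\alpha\beta\theta)$ of them exceed the cutoff.

For the lower bound, put

$$Z=\Big\lceil\frac{1/\theta-2}{\alpha}\Big\rceil-1,\qquad\sigma=\frac1{2+\alpha Z}.$$

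Then $\sigma>\theta$ and $Z\ge(1-3\theta)/(\alpha\theta)$. Take $\theta$ small enough that $Z\ge1$ and $(\gamma-1)Z\ge1-\beta$.

Let $M$ and $N$ be large, and put $M'=\lceil\beta M\rceil$. The domains consist of sets $D_1,\dots,D_N$ of size $M'$ and sets $S_0,\dots,S_Z$ of size $M$. Fix a domain $p_0\in S_0$.

The keywords are $q_0,\dots,q_N$, each with row sum $M'$, and $e_1,\dots,e_Z$, each with row sum $M+(M-M')/Z$. Thus $F=m$. Each row divides its weight as follows.

- For $i\ge1$, keyword $q_i$ spreads a share $\sigma$ evenly over $D_i$, and a share $\alpha\sigma$ evenly over each of $S_1,\dots,S_Z$. It gives the remaining share $\sigma$ to $S_0$. Of this, $p_0$ receives $\alpha\sigma/M$, and the other domains of $S_0$ divide the rest equally.
- Keyword $q_0$ gives the same share to each of the $N+Z+1$ sets, spread evenly within the set.
- Keyword $e_j$ spreads its weight evenly over $S_0\cup\dots\cup S_Z$.

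Fix $i\ge1$. Label $S_0$ with $q_i$ and $D_i$ with $q_0$. Label each other $D_{i'}$ with $q_{i'}$, and each $S_j$ ($j\ge1$) with $e_j$. We check that this annotation is 1-valid.

Every keyword owns a set on which its share is largest, so positive bias holds. Rows are constant on classes, except for the rows $q_1,\dots,q_N$ on $S_0$. There the entries are $\alpha$ and $(M-\alpha)/(M-1)$ times the mean, so uniformity holds for large $M$. Finally, $n_q/m_q$ is $1$ or $M'/M\ge\beta$ for the keywords $q_0,\dots,q_N$. For the keywords $e_j$ it lies between $1$ and $1+(1-\beta)/Z\le\gamma$. So proportionality holds.

Every $p\in S_1\cup\dots\cup S_Z$ has the same column as $p_0$. Exchanging the labels of $p$ and $p_0$ therefore gives another 1-valid annotation. In it, $p$ has label $q_i$, whose importance is $\sigma>\theta$.

Hence each of these $ZM$ lists must contain all of $q_1,\dots,q_N$. The average list size is at least

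$$\frac{NZM}{NM'+(Z+1)M}.$$

Letting $N\to\infty$ and then $M\to\infty$ gives $\ell(1)\ge Z/\beta$. □

## 5. EXTENSION: STREAMING MODEL

The streaming algorithm of [12] keeps about $m/(S\alpha\beta\theta)$ counters, for an accuracy parameter $S\in(0,1)$. We show that the same counters suffice for exact recovery above the threshold, provided every keyword is important.

We use the following guarantee of the Misra–Gries summary [9], which also holds for nonnegative weighted updates [5]. With $C$ counters and one pass, it produces a nonnegative matrix $f'$ with $f_{qp}-F/C\le f'_{qp}\le f_{qp}$ for all $q,p$.

**THEOREM 6.** *Let $I$ be $\lambda$-valid with $(1-S)^2\lambda>\tau$, and suppose $s_{qq}>\theta$ for all $q$. With $C=\lceil m/(S\alpha\beta\theta)\rceil$ counters, $I$ is the unique optimum of (2) for the matrix $f'$.*

PROOF. If $I(p)=c$, then $f_{cp}>\alpha\beta\theta F/m$, so $f'_{cp}\ge(1-S)f_{cp}$. Define $u'$ and $b'$ from $f'$ as in Section 3. Then $(1-S)u_q\le u'_q\le u_q$ for all $q$. For $q\ne c$, Lemma 2 gives

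$$b'_{cp}\ge\frac{(1-S)\alpha}{m_c}>\frac{\delta}{(1-S)\lambda m_c}\ge b'_{qp}.$$

Apply Lemma 1 to $f'$. □

## 6. RELATED WORK

The model, the list annotation problem and the lists used for the upper bound in Theorem 5 are due to Panigrahi and Gollapudi [12]. Their proof of non-identifiability moves a single domain between two keywords. It does not locate a threshold or give a lower bound that grows with $1/\theta$. We know of no later published improvement of their list-size bounds.

Program (2) and its equilibrium interpretation come from Eisenberg and Gale [8]. Varian [14] showed that a competitive equilibrium from equal incomes is envy-free. Lemma 2 is a converse for uniform allocations with a margin, and Theorem 3 shows that the margin needed for uniqueness cannot be lowered. Bai and Gölz [2] assign each item to the agent with the highest rescaled utility, and also experiment with rounding (2). Their goal is to find some fair allocation under random utilities, whereas ours is to identify a hidden allocation in the worst case.

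Our results have the form of those on stable instances, a subject begun by Bilu and Linial [6]. The closest analogue is the work of Balcan, Haghtalab and White [3]. They show that $k$-center is solvable under 2-perturbation resilience, and hard below 2 unless NP = RP. Perturbation resilience makes the optimum unique by definition. Here uniqueness itself has a threshold, and our hardness result applies even to outputting long lists. Abbe, Bandeira and Hall [1] found the threshold for exact recovery in the two-community stochastic block model, where the input is random.

The prefix-pruning step in Theorem 4 is a standard technique from the study of membership comparable sets [4, 10]. The new ingredient in that theorem is Lemma 3.

## 7. CONCLUSION

We showed that $\delta/\alpha$ is the exact margin above which browse trails determine the labels of domains in the model of [12]. Above it, one convex program recovers the labels. At and below it, lists of size $\Theta(1/\theta)$ are optimal. Unless NP = RP, a deterministic polynomial-time algorithm needs lists of this order even when the labels are unique.

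We determined the leading constant for $\lambda=1$, and the exact optimum for $\lambda=\delta/\alpha$ with $\beta=1$. For the remaining cases with $\lambda\le\delta/\alpha$, our bounds agree only up to a factor depending on $\alpha,\beta,\delta$. All results concern domains with a single relevant keyword, and we have not tested the margin assumption on real logs.
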